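# Generic Reconstruction of Networked Linear Systems from Successive Topology Failures Seen by One Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether topology failures can be isolated when the weights and the state are unknown and no input can be applied. We consider directed networks with self-loops, observed without noise at one node that all nodes initially reach. The subsystems are identical, known, of order at least two, and satisfy a generic regularity condition. Failures and repairs occur one after another, each affecting the links that leave one node, and a node cut off from the sensor stays cut off. For almost all weights and initial states, we prove that each event visible to the sensor turns its node of origin into a virtual sensor. Once this has happened at every unmeasured node, the output determines the whole network, its state and its visible failure history, up to relabeling and scaling. This takes polynomially many arithmetic operations, whatever the density of the graph. If the graph is known and uniformly random on $N$ nodes, then with high probability $O(\log N)$ random link failures already suffice to locate them all. We also treat simultaneous failures among $m$ links, for fixed rational subsystems with known random weights and state. Every generically isolable failure set can then be decoded, with high probability, in polynomial time from data with $O(m^2)$ correct bits. The exponent two is optimal under a standard lattice assumption.

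**Index Terms**—Failure isolation, topology identification, generic property, lattice reduction, networked system.

## I. Introduction

Power grids, communication networks and multi-agent systems consist of many subsystems, of which few are measured. When links or nodes fail, an operator has to locate the damage from those few measurements, often without an accurate model.

Zhang *et al.* [1] determined when this is possible in principle. For identical linear subsystems, they showed that detectability and isolability are generic properties, governed by the distances from the failed links to the sensors. Often one sensor is enough. Their definitions compare outputs produced by the same weights and the same initial state, so a diagnoser built on them must know both. They left open the design of isolation algorithms, especially of algorithms that need no accurate parameters.

The discernibility conditions of [2], [3] also concern given system matrices. Rahimian and Preciado [4] avoid the weights by using the orders of jumps in the output derivatives. Their method needs enough sensors to tell links apart by distances, and it cannot separate links with a common head.

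One might try to identify the network first. However, a fixed network of identical single-input single-output subsystems with unknown topology is identifiable only if all nodes are measured or all are excited [5, Th. 5]. Zero forcing reduces this requirement for known undirected graphs, but still uses excitation [6]. The free response of a fixed network at one node gives only the spectrum of its weight matrix [7], [8].

We show that the failures themselves supply the missing information. The contributions are as follows. All results in 1) and 2) assume exact output data and hold for almost all initial states.

1) Under Assumption 1 below and for almost all weights, one passive sensor determines the network and its visible failure history once every other node has been the origin of a visible event (Theorems 1 and 2). The graph, the weights, the state, and the times and places of the failures are all unknown. Permanent failures are allowed, and no topology has to occur twice. The covering condition cannot be dropped.

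2) For a known uniformly random digraph, $O(\log N)$ random failures suffice with high probability to locate them and all later single-link events that cut off no node (Theorem 3). If each failure is repaired before the next and observability is retained, a version of 1) holds for unknown heterogeneous single-input single-output subsystems (Theorem 4).

3) In the setting of [1], with rational subsystems and known random weights and state, we isolate arbitrarily many simultaneous failures in polynomial time, to the extent that any method can (Theorem 5). Under the learning with errors assumption, the required precision has the optimal exponent (Theorem 6).

Modifying a system in order to identify it is an old idea. Node knockout [9] and the mass-change method of modal analysis [10] use modifications at known places. In switched-system identification, the state bases of two modes are matched at switching instants [11], which takes enough switches between those modes to span the state space. Here one failure at an unknown place is enough. The decoder in 3) builds on the subset-sum algorithm of [12]–[14], whose use for real-valued inference goes back to works such as [15].

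Section II formulates the problems. Section III determines what one event reveals, and Section IV gives graph-theoretic conditions for reconstruction and isolation. Section V treats simultaneous failures. Section VI gives an example, and Section VII concludes.

*Notations:* $e_i$ is the $i$th coordinate vector, and $c=e_1^\top$ in any dimension. A link $(j,i)$ has tail $j$ and head $i$. A monomial matrix has exactly one nonzero entry in each row and column. "Almost all" refers to Lebesgue measure. Arithmetic operations include tests for zero.

## II. Problem Formulation and Preliminaries

As in [1], consider $N$ subsystems of order $n$ on a digraph $\mathcal G=(\mathcal V,\mathcal E)$:

$$\dot x_i=Ax_i+\sum_{j=1}^N w_{ij}Hx_j,\qquad y=Cx_1. \tag{1}$$

Here $w_{ij}=0$ unless $(j,i)\in\mathcal E$, and node 1 carries the sensor. Write $W=[w_{ij}]$ and $\Phi=I\otimes A+W\otimes H$. Let $X\in\mathbb R^{N\times n}$ have rows $x_i^\top$. Then

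$$\dot X=XA^\top+WXH^\top,\qquad y^\top=cXC^\top. \tag{2}$$

The substitution $(W,X)\mapsto(PWP^{-1},PX)$ preserves $y$ whenever $cP=c$. For monomial $P$, we call it a *relabeling and scaling*. No method can remove this ambiguity. It preserves the graph up to isomorphism, the self-loop weights, and the product of the weights around every cycle.

**Definition 1.** Let $\kappa(\lambda,z)=\det(\lambda I-A-zH)$. The subsystem is *regular* if no $\lambda$ is an eigenvalue of $A+zH$ for all $z$, and if, for all but finitely many $\mu\in\mathbb C$:

- $A+\mu H$ has simple eigenvalues and $(A+\mu H,C)$ is observable;
- $\kappa(\cdot,z)=\kappa(\cdot,\mu)$ implies $z=\mu$.

Almost all triples $(A,H,C)$ are regular. So is every triple with $C\ne0$ and $H=B\Gamma$, where $(A,B,\Gamma)$ is a minimal single-input single-output system. In that case $\kappa=a(\lambda)-zb(\lambda)$ with $a,b$ coprime. This includes high-order integrators and the swing equation.

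**Definition 2.** A *local event with origin $j$* removes or restores a nonempty set of links leaving $j$, other than its self-loop. A restored link regains its original weight. The failure of a node $j\ne1$, which also removes its incoming links, counts as a local event with origin $j$. An event is *visible* if it changes a link whose head has a path to node 1 just before the event.

**Assumption 1.** The subsystem is regular and $n\ge2$. Initially every node has a self-loop and a path to node 1. Finitely many local events occur at distinct positive times. A node that has lost all paths to node 1 never regains one.

We fix the graph, the events and their times. "Almost all" then refers to the weights and the initial state. The state is continuous across events.

**Definition 3.** The *record* consists of the instants at which $y$ is not analytic, together with the left and right derivatives of $y$ up to order $2nN$ at those instants.

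**Problem 1.** Given only $A,H,C,N$ and the record, recover the network and locate the failures.

**Problem 2.** Given the network and its state, locate an arbitrary set of simultaneous failures without enumerating the candidates.

## III. Algebraic Analysis of a Single Event

For an observable pair $(W,c)$ of dimension $N$, put $\mathcal O=\mathbf{col}\{cW^i|_{i=0}^{N-1}\}$. Then $c\mathcal O=c$, and $\hat W=\mathcal OW\mathcal O^{-1}$ is the companion matrix of $\det(zI-W)$. We call $\hat W$ and $\hat X=\mathcal OX$ the *canonical coordinates*. The first lemma uses the usual modal decomposition, as in [7], [8].

**Lemma 1.** Suppose that the subsystem is regular, and that every node has a self-loop and a path to node 1. For almost all $W$ and $X$, the pair $(W,c)$ is observable. Moreover, $\hat W$ and $\hat X$ can be computed from $y,\dot y,\dots,y^{(2nN)}$ by polynomially many arithmetic operations. An upper bound on $N$ suffices.

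*Proof:* Put unit weights on a spanning tree directed toward node 1, distinct weights $d_i$ on the self-loops, and zero elsewhere. The eigenvector for $d_j$, normalized at $j$, has first entry $\prod_i(d_j-d_i)^{-1}\ne0$. The product is over the nodes after $j$ on its path to node 1. Thus $(W,c)$ is observable for one weight realization, and hence for almost all.

Let $\mathbb K$ be the countable field generated by the entries of $A,H,C$ and the exceptional values in Definition 1. Almost all weights are algebraically independent over $\mathbb K$. The eigenvalues $\mu_1,\dots,\mu_N$ of $W$ are then algebraically independent too, because the characteristic coefficients are independent polynomials even on diagonal matrices.

The characteristic polynomial of $\Phi$ is $\chi=\prod_j\kappa(\cdot,\mu_j)$. If $\kappa(\lambda,\mu_j)=0$, then $\mu_j$ is algebraic over $\mathbb K(\lambda)$, since $\kappa(\lambda,\cdot)\not\equiv0$. Therefore different factors have no common root, and $\chi$ is squarefree. Each eigenvector of $\Phi$ is the Kronecker product of an eigenvector of $W$ and one of $A+\mu_jH$. Hence the network is observable. For almost all $X$ all modes are present in $y$, and a Hankel system gives $\chi$ as the minimal annihilating polynomial of $y$.

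Suppose that $\kappa(\cdot,z)$ divides $\chi$ for some $z\in\mathbb C$. If it shares a root with $\kappa(\cdot,\mu_j)$, then $\mu_j$ is algebraic over $\mathbb K(z)$. This can hold for only one $j$. Hence $\kappa(\cdot,z)=\kappa(\cdot,\mu_j)$, and $z=\mu_j$.

Now divide $\chi(\lambda)$ by $\kappa(\lambda,z)$ as polynomials in $\lambda$. The coefficients of the remainder are polynomials in $z$ whose common roots are exactly the $\mu_j$. The monic squarefree part of their greatest common divisor is therefore $\det(zI-W)$, which gives $\hat W$. Finally, (2) with $\hat W$ in place of $W$ is a known observable system with state $\hat X$. So $\hat X$ follows from a linear system. ∎

Every topology has its own canonical coordinates, and none of them shows the nodes. The next lemma relates the coordinates before and after an event. It needs two vectors, which is why we assume $n\ge2$.

**Lemma 2.** Let $(W,c)$ be observable, let $u,v\ne0$, and put $W^+=W+uv^\top$ and $R=(zI-W)^{-1}$. Call a matrix $X=[p,q]$ *good* if $v^\top Rp\not\equiv0$ and the identity

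$$\det\begin{bmatrix}v^\top RX\\ \xi^\top RX\end{bmatrix}\equiv0 \tag{3}$$

holds only for $\xi\in\mathbb Rv$.

(a) The good matrices form a Zariski open set. It contains $[p,Wp]$ whenever $p$ is cyclic for $W$ and $v^\top p\ne0$. In particular, almost all $X$ are good.

(b) If $X$ is good, then $c(zI-W^+)^{-1}X\not\equiv cRX$. From $W$, $X$ and $c(zI-W^+)^{-1}X$, one can compute $v$ up to a scalar, and the entire row $c(zI-W^+)^{-1}$, by polynomially many arithmetic operations.

*Proof:* (a) After clearing denominators, (3) is a linear system in $\xi$ with coefficients polynomial in $X$. It always has the solution $v$. Having no other independent solution is a maximal rank condition, so it is Zariski open.

Take $X=[p,Wp]$. Since $RWp=zRp-p$, the determinant in (3) equals

$$\big((v^\top p)\xi-(\xi^\top p)v\big)^\top Rp .$$

If $p$ is cyclic, this vanishes only when $(v^\top p)\xi=(\xi^\top p)v$. Almost all $p$ are cyclic, because $W$ is observable from one output.

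(b) The Sherman–Morrison formula gives

$$c(zI-W^+)^{-1}=cR+\theta\,v^\top R,\qquad \theta=\frac{cRu}{1-v^\top Ru}. \tag{4}$$

Observability implies $\theta\not\equiv0$. Thus the known row

$$D=c(zI-W^+)^{-1}X-cRX=\theta\,v^\top RX$$

is nonzero. Replacing the first row in (3) by $D$ does not change the solutions, so solving this linear system gives a multiple of $v$. Dividing the first entry of $D$ by the corresponding multiple of $v^\top Rp$ gives $\theta$ with the reciprocal factor. Hence $\theta v^\top$ is known, and (4) finishes the proof. ∎

Number the visible events $1,\dots,M$, with times $t_k$ and origins $j_k$. Let $\mathcal R_k$ be the set of nodes with a path to node 1 after event $k$, and let $\mathcal R_0=\mathcal V$. Let $W_k$ be the weight matrix on $\mathcal R_k$ at that time, and $\mathcal O_k$ its observability matrix. Let $\Pi_k$ be the coordinate projection from $\mathcal R_{k-1}$ to $\mathcal R_k$.

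**Theorem 1.** Under Assumption 1, for almost all weights and initial states, $y$ fails to be analytic exactly at the visible events. For each of them, polynomially many arithmetic operations on the record give:

- the canonical coordinates immediately before and after the event;
- the transition matrix $Z_k=\mathcal O_k\Pi_k\mathcal O_{k-1}^{-1}$;
- a nonzero multiple $\xi_k^\top$ of $e_{j_k}^\top\mathcal O_{k-1}^{-1}$.

If no node is ever cut off, the record therefore gives all matrices $\mathcal O_0W_k\mathcal O_0^{-1}$ in one common basis.

*Proof:* No link enters $\mathcal R_k$ from outside. Thus the nodes in $\mathcal R_k$ form an autonomous network, and invisible events do not affect it. For fixed weights, the full state at $t_k$ is an invertible linear function of the initial state. So, for almost all initial states, it avoids the exceptional sets of Lemmas 1 and 2 at every event.

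Let $X$ be the state on $\mathcal R_{k-1}$ at $t_k$. Lemma 1, applied on both sides of $t_k$, gives $\hat W_{k-1}$, $\mathcal O_{k-1}X$, $\hat W_k$ and $\mathcal O_k\Pi_kX$.

By Assumption 1, $j_k\in\mathcal R_{k-1}$. Apply to $W_{k-1}$ only the change in column $j_k$. This gives $W^+=W_{k-1}+ue_{j_k}^\top$ with $u\ne0$. A node failure also changes row $j_k$, but then $j_k\notin\mathcal R_k$. In all cases $\Pi_kW^+=W_k\Pi_k$, so

$$c(zI-W^+)^{-1}=c(zI-W_k)^{-1}\Pi_k. \tag{5}$$

In particular, $c(zI-W^+)^{-1}X=c(zI-\hat W_k)^{-1}\mathcal O_k\Pi_kX$ is known.

Apply Lemma 2 to the first two columns of the state, in the canonical coordinates before the event. It gives $\xi_k$ and the row $c(zI-W^+)^{-1}\mathcal O_{k-1}^{-1}$. By (5), the first $|\mathcal R_k|$ coefficients of this row at infinity are the rows of $Z_k$.

If $y$ were analytic at $t_k$, Lemma 1 would return the same coordinates on both sides. This contradicts the first assertion of Lemma 2(b). Finally, if no node is cut off, then $Z_k\cdots Z_1=\mathcal O_k\mathcal O_0^{-1}$, which converts $\hat W_k$ to the initial basis. ∎

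The row $\xi_k^\top$ extracts the state of node $j_k$, up to a constant factor, from the canonical state. In this sense the event has created a virtual sensor.

**Remark 1.** Suppose that $H=B\Gamma$ with $(A,B,\Gamma)$ minimal and single-input single-output, and that $C=\Gamma$. Then Theorem 1 holds for *all* weights that are nonzero on the links and make every $(W_k,c)$ observable, with or without self-loops. Indeed, $\chi=\det(aI-bW)$ determines $\det(zI-W)$ linearly. For an eigenvector of $\Phi$, the vector $\zeta=(\Gamma x_i)_i$ is nonzero and satisfies $a(\lambda)\zeta=b(\lambda)W\zeta$. Coprimeness gives $b(\lambda)\ne0$, so $\zeta$ is an eigenvector of $W$ and $c\zeta\ne0$. Thus $\Phi$ is observable from a scalar output, and the conclusion of Lemma 1 follows.

## IV. Graph-Theoretic Conditions for Reconstruction and Isolation

### A. Unknown Topology

We can now state the main result.

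**Theorem 2.** Under Assumption 1, the following hold for almost all weights and initial states.

(a) Suppose that every node other than the sensor is the origin of a visible event. Then the record determines $W_0$, all sets $\mathcal R_k$, all matrices $W_k$, and the states on $\mathcal R_k$ at the times $t_k$, up to one common relabeling and scaling. They can be computed by a number of arithmetic operations polynomial in $N$, $M$ and the subsystem dimensions.

(b) Suppose that some node other than the sensor is the origin of no visible event. Then infinitely many networks, no two related by relabeling and scaling, produce the same output. In each of them, every event changes only the weights of links leaving one node.

*Proof:* (a) Put $Y_0=I$ and $Y_k=Z_k\cdots Z_1$. Then

$$Y_k=\mathcal O_k\Pi_k\cdots\Pi_1\mathcal O_0^{-1}. \tag{6}$$

Hence $\xi_k^\top Y_{k-1}$ is a nonzero multiple of $e_{j_k}^\top\mathcal O_0^{-1}$. Two such rows are proportional exactly when the events have the same origin. The sensor corresponds to the row $c=c\mathcal O_0^{-1}$.

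Let $T$ have first row $c$ and one row from each other proportionality class. By hypothesis, $P=T\mathcal O_0$ is an $N\times N$ monomial matrix with $cP=c$. Therefore

$$T\hat W_0T^{-1}=PW_0P^{-1}.$$

By (6), the nonzero columns of $Y_kT^{-1}$ mark the relabeled set $\mathcal R_k$. They form the invertible matrix $\mathcal O_kP_k^{-1}$, where $P_k$ is the corresponding restriction of $P$. This matrix converts $\hat W_k$ and the canonical state to the relabeled and scaled node coordinates.

(b) Let $i$ be such a node. Omit the invisible events and the row changes caused by node failures. This does not alter $y$. Choose an initial link $(i,l)$ with $l\ne i$, and put $P_\alpha=I+\alpha e_ie_l^\top$. Then $e_j^\top P_\alpha^{-1}=e_j^\top$ for all $j\ne i$. So conjugating the whole history by $P_\alpha$ preserves the output, and each event still changes only the column of its origin. The $(i,i)$ entry of $P_\alpha W_0P_\alpha^{-1}$ is $w_{ii}+\alpha w_{li}$. Relabeling and scaling only permutes the diagonal, so infinitely many of these networks are inequivalent. ∎

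Thus $N-1$ permanent failures can reveal a network with $N^2$ unknown weights, including all links that never fail. For example, if the unmeasured nodes fail one by one, each while it still reaches the sensor, then the record determines the original network.

**Remark 2.** Linearly many single-link events are needed even if every competing explanation must consist of exact link failures. If two unmeasured nodes touch no failed link, a rotation of their two coordinates changes the network but preserves every event.

The failure of an undirected line is not a local event. With diffusive coupling it still has rank one, and the scaling ambiguity disappears.

**Corollary 1.** Let the subsystem be regular with $n\ge2$. Let $W$ be a diagonal matrix minus the weighted Laplacian of an undirected graph. Suppose that lines fail or are repaired one at a time, that the graph stays connected, and that the lines involved connect all nodes. For almost all line weights, diagonal entries and initial states, the record determines all $W_k$ up to one common relabeling.

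*Proof:* The proof of Lemma 1 applies to symmetric weights. For observability, note that a tree with line weights $\varepsilon$ is diagonally similar to a directed tree with unit weights and reverse weights $\varepsilon^2$. An event changes $W$ by $\Delta=\pm w(e_i-e_j)(e_i-e_j)^\top$. So the proof of Theorem 1, with $v=e_i-e_j$, gives $\hat\Delta=\mathcal O_0\Delta\mathcal O_0^{-1}$.

Suppose that $r=e_i^\top\mathcal O_0^{-1}$ is known. A line meets $i$ exactly when $r\hat\Delta\ne0$. Its other end $j$ then satisfies

$$e_j^\top\mathcal O_0^{-1}=r-2r\hat\Delta/\operatorname{tr}\hat\Delta .$$

Starting from $r=c$, we obtain every row of $\mathcal O_0^{-1}$. ∎

### B. Known Topology and Unknown Weights

If the graph is known, failures can be located long before the weights can be identified.

**Theorem 3.** Let the subsystem be regular with $n\ge2$. Let $\mathcal G$ have all self-loops and contain each other link independently with probability $1/2$. Let the first $\ell=\lceil5\log_2N\rceil$ events be failures of distinct, uniformly random non-loop links. With probability $1-o(1)$, the following holds for every finite continuation by single-link events that cut off no node. For almost all weights and initial states, $\mathcal G$ and the record determine the link involved in every event.

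*Proof:* We may instead choose $\ell$ distinct ordered pairs uniformly, force them to be links, and draw the other links independently. With $S=N(N-1)$ and $m$ non-loop links, the likelihood ratio of the two laws is $\prod_{a<\ell}(S-a)/(2(m-a))$. This is $1+o(1)$ when $|m-S/2|\le N^{3/2}$, which holds with probability $1-o(1)$.

Write the failed links as $(g_a,h_a)$. With probability $1-o(1)$, their $2\ell$ endpoints are distinct and their removal cuts off no node. Let $\omega(i,j)$ indicate that $(i,j)$ is a link of $\mathcal G$. Theorem 1 gives $\hat W_0$ and the changes $\hat\Delta_a$ in a common basis. Since $\Delta_a$ is a multiple of $e_{h_a}e_{g_a}^\top$,

$$\hat\Delta_b\hat W_0\hat\Delta_a\ne0\iff\omega(h_a,g_b)=1. \tag{7}$$

We show that no other list of $2\ell$ distinct nodes has the same matrix $[\omega(h_a,g_b)]$. At most $(2\ell N)^r$ lists differ from the true one in $r$ positions. Each moves at least $r\ell/2$ of the pairs $(h_a,g_b)$. Draw an arrow from each moved pair to its image. The arrows form disjoint paths and cycles of length at least two. All pairs involved are independent fair bits, except possibly forced links at the ends of paths. So the probability that $\omega$ agrees along all arrows is at most $2^{-r\ell/4}$. Since $\sum_{r\ge1}(2\ell N2^{-\ell/4})^r=o(1)$, the first $\ell$ links are determined.

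For a later event on a link $(g,h)$, (7) gives the vectors $(\omega(h,g_b))_{b\le\ell}$ and $(\omega(h_a,g))_{a\le\ell}$. Two given nodes have equal vectors of a given kind with probability at most $2^{-(\ell-2)}$. By a union bound, these vectors determine $h$ and $g$. ∎

The record of the first $\ell$ events consists of $O(N\log N)$ numbers, whereas there are about $N^2/2$ weights. Exhaustive search matches these events to the graph in time $N^{O(\log N)}$. Each later event takes polynomially many operations.

### C. Unknown Subsystems

When a failure is repaired, the repair supplies the second vector for Lemma 2. Consider

$$\dot x_i=A_ix_i+B_i\sum_jw_{ij}\Gamma_jx_j,\qquad y=C_1x_1\in\mathbb R. \tag{8}$$

Each $(A_i,B_i,\Gamma_i)$ is an unknown single-input single-output system with transfer function $f_i\not\equiv0$. The orders are arbitrary, so single integrators are included. A known bound on the total order replaces $nN$ in Definition 3.

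**Theorem 4.** Suppose that single links of (8) fail, each being repaired before the next failure, and that the network is always observable. Suppose that every node is the head of some failed link and the tail of some failed link. For almost all initial states and outage durations, the record determines $\mathbf{diag}\{1/f_i\}-W$, up to relabeling and constant row and column factors. It also determines the failed links in this labeling.

*Proof:* Let $\Phi$ and $\bar\Phi$ be the state matrices before and during an outage, and let $Q$ be the output row. For almost all states, the output derivatives give their characteristic polynomials and the canonical states. If $x$ is the state at the failure and $\tau$ is the duration, put $X=[x,e^{\bar\Phi\tau}x]$. The failure and the repair together give both $Q(zI-\Phi)^{-1}X$ and $Q(zI-\bar\Phi)^{-1}X$.

Apply Lemma 2 in the canonical coordinates of $\bar\Phi$, with the rank-one change $\Phi-\bar\Phi$. Goodness of $X$ is equivalent to goodness of $[x,(e^{\bar\Phi\tau}x-x)/\tau]$. This matrix is analytic in $(x,\tau)$ and equals $[x,\bar\Phi x]$ at $\tau=0$. So it is good for almost all $(x,\tau)$. As in Theorem 1, we obtain $\Phi-\bar\Phi$ in the canonical coordinates of $\Phi$.

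Put $\mathbf B=\mathbf{diag}\{B_i\}$ and $\mathbf\Gamma=\mathbf{diag}\{\Gamma_i\}$. For a failed link $(j,i)$, we have $\Phi-\bar\Phi=w_{ij}\mathbf Be_ie_j^\top\mathbf\Gamma$. The covering hypothesis therefore gives all columns of $\mathbf B$ and all rows of $\mathbf\Gamma$ in these coordinates, up to order and scale. Hence we know

$$\mathbf\Gamma(zI-\Phi)^{-1}\mathbf B=(\mathbf{diag}\{1/f_i\}-W)^{-1}$$

up to monomial factors on both sides. Invert this matrix. Its nonconstant entries are exactly the original diagonal entries, and they match each row with its column. ∎

## V. Isolation of Simultaneous Failures in Polynomial Time

### A. The Decoder

We turn to Problem 2 and drop Assumption 1. Let $m=|\mathcal E|$. For a failure $F\subseteq\mathcal E$, consider

$$\dot x=\Phi_Fx,\qquad y=Qx,\qquad \Phi_F=\Phi_\circ+\sum_{e\notin F}w_eM_e, \tag{9}$$

with $n_x$ states and $n_y$ outputs. The model of [1] is the case $\Phi_\circ=I\otimes A$ and $M_{(j,i)}=e_ie_j^\top\otimes H$. Heterogeneous subsystems are covered as well.

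Call a link $e$ *exposed under $F$* if $Q\Phi_F^kM_e$ is a nonzero polynomial in $w$ for some $k\ge0$. The least such $k$ is its *level*, which is below $n_x$ by the Cayley–Hamilton theorem.

If $F'$ agrees with $F$ on all exposed links, then $Q\Phi_F^k(\Phi_F-\Phi_{F'})=0$ for all $k$. By induction $Q\Phi_F^k=Q\Phi_{F'}^k$, so the two failures give the same outputs. Thus no method can learn more than the status of the exposed links. In a generically isolable failure set, this status singles out $F$.

**Theorem 5.** Let $\Phi_\circ,M_e,Q$ have integer entries of at most $b$ bits, and let $0<\delta<1$. There are a precision

$$L=O\big(m^2+n_x(m+b+\log(n_xn_y/\delta))\big)$$

and a deterministic algorithm, running in time polynomial in $L$ and $n_y$, with the following property. For all $(w,x)\in[-1,1]^{m+n_x}$ except a fraction $\delta$, and for every $F\subseteq\mathcal E$, it returns the exposed links and tells which of them have failed. Besides $\Phi_\circ,M_e,Q$ and $\delta$, its inputs are $w$, the initial state $x$, and $y^{(k)}(0)$ for $k\le n_x$, each with error at most $2^{-L}$.

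Rational matrices reduce to this case by rescaling time and output. For a fixed subsystem, fixed $\delta$ and $N=O(m)$, the precision is $O(m^2)$ bits.

*Proof:* *Step 1: reduction to subset sums.* Suppose that we know the set $V_k$ of links of level below $k$, together with their status. Initially $V_0=\emptyset$. Put

$$\Psi=\Phi_\circ+\sum_{e\in V_k\setminus F}w_eM_e .$$

For $e\notin V_k$ and $i<k$, we have $Q\Phi_F^iM_e=0$. Induction gives $Q\Phi_F^i=Q\Psi^i$ for $i\le k$. Hence, for each output row $Q_a$,

$$\sigma:=y_a^{(k+1)}(0)-Q_a\Psi^{k+1}x=\sum_{e\in J}s_e\alpha_e . \tag{10}$$

Here $s_e\in\{0,1\}$ indicates $e\notin F$, and

$$\alpha_e=w_e\beta_e,\qquad \beta_e=Q_a\Psi^kM_ex,\qquad J=\{e\notin V_k:\beta_e\not\equiv0\}.$$

As $a$ varies, the sets $J$ cover exactly the links of level $k$. The $\beta_e$ are computable, and they do not depend on any weight outside $V_k$.

*Step 2: excluding small integer relations.* Let $P$ be a nonzero integer polynomial of degree at most $d$ in independent uniform variables on $[-1,1]$. For $0<\vartheta\le1$,

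$$\Pr(|P|<\vartheta^d)\le d\vartheta . \tag{11}$$

To see this, let $P$ have degree $r$ in one variable. By induction on the number of variables, its leading coefficient has modulus at least $\vartheta^{d-r}$, except with probability $(d-r)\vartheta$. That variable lies within $\vartheta$ of one of the $r$ roots with probability at most $r\vartheta$.

There are at most $T=2^mn_xn_ym$ choices of $(F,k,a,e)$, and each $\beta_e$ has degree at most $n_x$. Put $\beta_0=(\delta/(2n_xT))^{n_x}$. By (11), all nonzero polynomials $\beta_e$ have modulus at least $\beta_0$, except with probability $\delta/2$.

Set

$$K=2^{m/2}(m+2),\qquad \gamma=\frac{\delta\beta_0}{2T(4K+1)^m}.$$

Fix $F,k,a$ and a nonzero integer vector $g$ with $\|g\|_\infty\le2K$. Condition on $x$ and on the weights in $V_k$. If $|\beta_e|\ge\beta_0$ on $J$, then $|\sum_Jg_e\alpha_e|<\gamma$ has probability at most $\gamma/\beta_0$. By a union bound, outside a set of total probability $\delta$,

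$$\Big|\sum_{e\in J}g_e\alpha_e\Big|\ge\gamma\quad\text{for all such }F,k,a,g. \tag{12}$$

*Step 3: lattice reduction.* Let $\Lambda=\lfloor(m+2)K/\gamma\rfloor+1$. The numbers in (10) depend on the inputs with Lipschitz constant $2^{O(n_x(b+\log(2mn_x)))}$. So the stated precision gives them with error at most $1/(2\Lambda)$. By (12), comparing $|\alpha_e|$ with $\gamma/2$ identifies $J$. Compute integers $a_e,a_0$ within one of $\Lambda\alpha_e,\Lambda\sigma$.

Consider the lattice of vectors

$$\Big(g,\ g_0,\ \sum_{e\in J}g_ea_e-g_0a_0\Big),\qquad (g,g_0)\in\mathbb Z^J\times\mathbb Z .$$

The choice $(g,g_0)=(s,1)$ has norm at most $m+2$. In an integer lattice of rank $r$, the algorithm of [12] finds in polynomial time a nonzero vector at most $2^{(r-1)/2}$ times as long as a shortest one. So it finds a nonzero vector of norm at most $K$. For this vector, (10) gives

$$\Lambda\Big|\sum_{e\in J}(g_e-g_0s_e)\alpha_e\Big|\le(m+2)K<\Lambda\gamma .$$

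By (12), $g=g_0s$. Hence $g_0\ne0$ and $s=g/g_0$. Repeating this for all rows and all $k<n_x$ proves the theorem. ∎

**Remark 3.** Samples can replace derivatives in Theorem 5. Let $\Omega=2^b(m+1)n_x$, which bounds $\|\Phi_F\|$. Interpolate $p+1$ equally spaced samples on $[0,1/\Omega]$, each with error at most $\varepsilon$. The Lebesgue constant is at most $2^p$. By Taylor's theorem and Markov's inequality, the first $n_x$ derivatives have error at most

$$(2p^2\Omega)^{n_x}2^p\big(\varepsilon+3\|Q\|\|x\|/(p+1)!\big).$$

So $O(L)$ samples with $O(L)$ correct bits suffice.

The two parts of the paper combine as follows.

**Corollary 2.** In the setting of Theorem 2(a), suppose that an arbitrary set of links within $\mathcal R_M$ fails at a later time. For almost all weights and initial states, the record determines the status of every exposed link in the reconstructed network.

*Proof:* Theorem 2 and Lemma 1 give the network and its state just before this failure, up to relabeling and scaling. That transformation leaves $\sigma$ and the $\alpha_e$ in (10) unchanged. For almost all weights and states, distinct subsets of $J$ have distinct sums. ∎

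Because these numbers are unchanged, the lattice decoder also applies to the reconstructed network whenever (12) holds for the true one.

### B. Optimality of the Precision

We use the normal form of learning with errors with subexponential modulus [16], [17].

**Assumption 2.** Fix any $0<\varepsilon'<1$. Let $q=2^{\lceil\nu^{1-\varepsilon'}\rceil}$, and let $m$ be polynomial in $\nu$. Let $G\in\mathbb Z_q^{\nu\times\nu}$ be uniform. Let $S,E\in\mathbb Z^{\nu\times m}$ have independent discrete Gaussian entries of width $2\sqrt\nu$, truncated to $[-\nu,\nu]$. Then no randomized polynomial-time algorithm distinguishes $GS+E\bmod q$ from a uniform matrix with nonnegligible advantage.

**Theorem 6.** Consider a star of single integrators without self-loops, with $m$ leaves pointing to the sensor. Let the weights and the initial state be uniform on $[-1,1]$ and known to any polynomial precision. Let $F$ be uniform.

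(a) With probability $1-o(1)$, output derivatives with $2m+2$ correct bits determine $F$.

(b) Under Assumption 2, for any $0<\varepsilon<1$, no polynomial-time algorithm finds $F$ with probability at least $1/2$ for all large $m$, under arbitrary output errors of size at most $2^{-m^{2-\varepsilon}}$.

*Proof:* The only derivative that depends on $F$ is $\dot y=\sum_is_iw_ix_i$. With probability $1-O(1/m)$, all $|x_i|\ge m^{-2}$. Given this, two subset sums lie within $4^{-m}$ of each other with probability at most $3^m4^{-m}m^2$. This proves (a).

For (b) we adapt the lossiness argument of [18]. Put $\varepsilon'=\varepsilon/4$ and $\nu=\lceil m^{1-\varepsilon'}\rceil$, so that $q^{-\nu}\le2^{-m^{2-\varepsilon}}$. Given a challenge $U\in\{0,\dots,q-1\}^{\nu\times m}$, put $u_i=\sum_{j=1}^{\nu}U_{ji}q^{-j}$. Draw $x$ and $w^\circ$ uniformly, and draw $\rho_i$ uniformly on $[0,1]$. With $\eta=m^{-4}$, define

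$$k_i=\lfloor w_i^\circ x_i/\eta\rfloor,\qquad w_i=\eta(k_i+u_i+q^{-\nu}\rho_i)/x_i .$$

Draw $s\in\{0,1\}^m$ uniformly. Give the supposed algorithm $w$, $x$ and $\tilde\sigma=\eta\sum_is_i(k_i+u_i)$, which is within $q^{-\nu}$ of $\dot y$.

If $U$ is uniform, then $u_i+q^{-\nu}\rho_i$ is uniform on $[0,1]$. Given $x_i$, the law of $w_i$ is then within $O(\eta/|x_i|)$ of uniform in total variation. So the algorithm returns $s$ with probability at least $1/2-O(1/m)$.

Suppose instead that $U\equiv GS+E\pmod q$, and fix everything except $s$. The integer vector $Us$ is determined by $Ss$, $Es$ and $\lfloor Us/q\rfloor$. Together with $\sum_is_ik_i$, it determines $\tilde\sigma$. Hence $\tilde\sigma$ takes at most $2^{O(\nu\log m)}=2^{o(m)}$ values, and any algorithm returns $s$ with probability $o(1)$. Testing whether it succeeds distinguishes the two cases, contrary to Assumption 2. ∎

## VI. An Example

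Take three oscillators $\ddot q_i=-4q_i+\sum_jw_{ij}q_j$ with $y=q_1$, and let

$$W_0=\begin{bmatrix}0&1&1\\0&1&1\\0&0&3\end{bmatrix},\qquad \hat W_0=\begin{bmatrix}0&1&0\\0&0&1\\0&-3&4\end{bmatrix}.$$

Before any failure, the sensor reveals only $\hat W_0$. Let link $(3,1)$ fail when the positions are $e_3$ and the velocities are $e_2$. The record gives the canonical vectors $\hat p=(0,1,4)^\top$ and $\hat q=(0,1,1)^\top$, and

$$D=\Big(-\frac1{z(z-3)},\ 0\Big).$$

Equation (3) becomes $\xi^\top(zI-\hat W_0)^{-1}\hat q\equiv0$, so $\xi_1^\top=(0,-1,1)$. By (4), $Z_1$ has rows $(1,0,0)$, $(0,4/3,-1/3)$ and $(0,1,0)$.

Next let link $(2,1)$ fail, which cuts the sensor off from both other nodes. For all but isolated failure times the state is good, and we obtain $\xi_2^\top=(0,1,0)$. The matrix $T$ with rows $c$, $\xi_2^\top Z_1$ and $\xi_1^\top$ gives

$$T\hat W_0T^{-1}=\begin{bmatrix}0&1&1/3\\0&1&1/3\\0&0&3\end{bmatrix}.$$

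This is $W_0$ with node 3 rescaled. It includes link $(3,2)$, which never failed and does not touch the sensor.

## VII. Conclusions

For a fixed network of identical subsystems, one passive sensor reveals only a spectrum. Under Assumption 1, a sequence of failures that visibly originates at every unmeasured node generically reveals the whole network. A diagnoser that began without the graph, the weights or the state then reaches the isolability limit of [1]. With rational subsystems and known random weights and state, that limit can be attained in polynomial time.

The reconstruction results assume exact data, and we claim no bound on their conditioning. Before the network has been reconstructed, each event must change the relevant matrix by rank one. Three questions remain open: reconstruction from events of higher rank, reconstruction from permanent failures in networks of single integrators, and the tradeoff between noise and the number of sensors.
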